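# How Much Can Information Bottleneck Help Deep Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Kawaguchi, Deng, Ji and Huang (2023) bounded the generalization gap of a deep network through two quantities at a single layer: the information that the representation keeps about the input, and the information that the encoder takes from the training set. Their bound also contains distribution-dependent factors, one of which can be exponential in the first quantity. We prove a bound without such factors. It uses all layers jointly, covers stochastic layers on general spaces, and holds both in expectation and with high probability. We also prove a matching lower bound. With $n$ samples, $K$ classes and budgets $I(X;Z_l\mid Y)\le I_l$ and $I(\theta_l;S)\le J_l$, where $I_l\ge1$, the worst-case expected gap equals, up to absolute constants,

$$
\int_0^1\min\Big\{1,\sqrt{\frac{\mathcal C(\epsilon)}{n\epsilon}}\Big\}\,d\epsilon,\qquad 
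\mathcal C(\epsilon)=\min\Big\{J_{D+1},\ \min_{l\le D}\big(J_l+Ke^{I_l/\epsilon}\big)\Big\}.
$$

Here $D+1$ is the output layer. Using the layers jointly can improve on every single-layer bound by a power of $n$.

## 1 Introduction

The information bottleneck principle (Tishby et al., 1999) asks for a representation $Z$ of an input $X$ that predicts the label $Y$ and retains little else. It underlies widely used regularizers (Alemi et al., 2017; Fischer, 2020), which are motivated by the belief that such representations generalize.

Shwartz-Ziv et al. (2019) conjectured that the generalization gap $\Delta$ is at most $\sqrt{(2^{I(X;Z)}+\log(2/\delta))/(2n)}$ with probability $1-\delta$. Hafez-Kolahi et al. (2020) showed that this fails when the encoder is trained on the same data. Kawaguchi et al. (2023) then obtained a bound for trained encoders by charging for the information that the encoder $\phi_l$ takes from the training set $S$. In nats, their main result reads as follows.

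**Theorem A** (Kawaguchi et al., 2023, Theorem 2, abridged). *Suppose that the input space and the set of possible encoders are finite, and fix a set $\mathcal D$ of layers. With probability at least $1-\delta$, every $l\in\mathcal D$ below the output satisfies*

$$
\Delta\le Q_l=G_3\sqrt{\frac{A+B+\ln(4K|\mathcal D|/\delta)}{n}}+\frac{G_1}{\sqrt n}. \tag{1}
$$

*Here $A$ is $I(X;Z_l\mid Y)+H(Z_l\mid X,Y)$ plus a sensitivity term, and $B$ is $I(\phi_l;S)+H(\phi_l\mid S)$ plus a tail term. The factors $G_1$ and $G_3$ depend on the distribution and the trained model.*

This result has three limitations.

1. As Sefidgaran et al. (2023) observe, $A$ and $B$ contain the full entropies $H(Z_l\mid Y)$ and $H(\phi_l)$, which can far exceed the two mutual informations.
2. The factor $G_3$ is a loss-weighted sum of square roots of probabilities. If a deterministic representation is uniform within each class and a constant fraction of its values is misclassified, then $G_3$ has order $\sqrt K\,e^{I(X;Z_l\mid Y)/2}$.
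3. The layers are used one at a time.

It therefore leaves the following question open:

> *What is the largest generalization gap compatible with given values of the two informations at every layer?*

Our ***first contribution*** is a bound that combines all layers and has absolute constants (Theorem 2). It contains no entropy, sensitivity or alphabet term. It also allows the parameter information to be replaced by the smaller conditional mutual information of Steinke and Zakynthinou (2020).

Our ***second contribution*** is a matching lower bound (Theorem 3). The two theorems answer the question for every sample size, depth and number of classes, provided each layer may carry about as much information as the error indicator. For a fixed encoder we also find the exact leading constant (Theorem 1).

Finally, Section 4 gives a distribution-dependent bound that is at most $2Q_l$ and in which $G_3$ no longer multiplies the encoder term. It also gives a bound in terms of the bottleneck regularizer evaluated on the training set.

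## 2 Preliminaries

**Notation.** Information is measured in nats, and $x^+=\max\{x,0\}$. Labels lie in $[K]$ with $K\ge2$. The training set is $S=((X_i,Y_i))_{i\le n}\sim P^{\otimes n}$. We write $Pf$ and $P_nf$ for the population and training averages of $f(x,y)$.

A network consists of Markov kernels $h_1,\dots,h_{D+1}$, with $Z_0=X$ and $Z_l\sim h_l(\cdot\mid Z_{l-1})$. Deterministic layers are a special case. The encoder $\phi_l$ is the kernel from $X$ to $Z_l$. A possibly randomized algorithm maps $S$ to parameters $\theta_1,\dots,\theta_{D+1}$, where $\theta_l$ determines $h_1,\dots,h_l$. Consecutive layers may be merged, so in a statement about one layer we may take $\theta_l=\phi_l$.

For a loss $\ell$, and with the trained parameters held fixed, define

$$
F(x,y)=\mathbb E[\ell(Z_{D+1},y)\mid X=x],\qquad g_l(z,y)=\mathbb E[\ell(Z_{D+1},y)\mid Z_l=z].
$$

The risk is $L=PF$ and the gap is $\Delta=(P-P_n)F$.

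**Representation information.** Let $q_{l,y}$ be the law of $Z_l$ given $Y=y$ for a fresh example. Put

$$
I_l=I(X;Z_l\mid Y)=\mathbb E_{X,Y}\,\mathrm{KL}\big(\phi_l(\cdot\mid X)\,\|\,q_{l,Y}\big).
$$

This is a function of $\theta_l$, and $I_1\ge\dots\ge I_D$ by data processing.

**Parameter information.** Let $S'$ be a copy of $S$, independent of $S$ and the parameters. Fix a prior $\pi_l(\cdot\mid S,S')$ on $\theta_l$ that, for each $i$, is unchanged when the $i$-th examples of $S$ and $S'$ are exchanged. Define

$$
J_l=\mathbb E_{S'}\ln\frac{dP_{\theta_l\mid S}}{d\pi_l(\cdot\mid S,S')}(\theta_l),
$$

with $J_l=\infty$ unless the density exists almost surely. The negative part of the logarithm is integrable. Bars denote expectations over training, as in $\bar L$, $\bar I_l$ and $\bar J_l$. Two priors are of particular interest.

- If $\pi_l$ is the marginal law of $\theta_l$, then $J_l$ is the information density and $\bar J_l=I(\theta_l;S)$.
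- If $\pi_l$ is the average of $P_{\theta_l\mid S}$ over the $2^n$ exchanges, then $\bar J_l$ is the conditional mutual information (CMI). It is at most $\min\{I(\theta_l;S),n\ln2\}$ (Steinke and Zakynthinou, 2020; Haghifam et al., 2020).

**Presumption.** The loss takes values in $[0,1]$. All spaces are standard Borel and all kernels are jointly measurable, so densities have jointly measurable versions. Only the label set is assumed finite.

## 3 Main Results

Section 3.1 identifies the correct scale of the bottleneck term for a fixed encoder. Section 3.2 treats learned encoders and all layers together. Section 3.3 shows that the resulting bound is optimal.

### 3.1 Encoder fixed before training

Let $\eta(u)=(1+u)\ln(1+u)-u$ for $u\ge-1$, and let $\eta^{-1}$ be its inverse on $[0,\infty)$. Define

$$
\rho(I)=\frac Kn\,\eta^{-1}\Big(\frac{nI}{K}\Big)+\frac12\sqrt{\frac Kn}.
$$

For fixed $K$ and $I>0$, we have $\rho(I)=(1+o(1))I/\ln n$.

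**Theorem 1.** *Let $l\le D$, and let the layers after $l$ depend on $S$ arbitrarily.*

*(a) If $\phi_l$ is fixed, then $\mathbb E\Delta\le\rho(I_l)$. With probability at least $1-\delta$, also $\Delta\le\rho(I_l)+\sqrt{\ln(1/\delta)/(2n)}$.*

*(b) If $\phi_l$ is learned, then $\mathbb E\Delta\le\rho(\bar I_l)+\sqrt{I(\phi_l;S)/(2n)}$.*

*(c) Fix $K$ and $I>0$. For each large $n$ there is a finite problem with a fixed deterministic encoder such that $I_l\le I$ and $\mathbb E\Delta\ge(1-o(1))I/\ln n$. In this problem, $\Delta\ge(\frac12-o(1))I/\ln n$ for every training set.*

**Explanation of Theorem 1.** Parts (a) and (c) give the worst-case gap $I/\ln n$, including its constant. Thus no bound of order $\sqrt{(I+1)/n}$ holds uniformly over distributions, even with logarithmic factors. The conjectured bound also fails uniformly, even for fixed encoders. This is consistent with Theorem A, whose other factors depend on the distribution.

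For deterministic encoders, the logarithmic rate and examples like the one in (c) are known from entropy-constrained estimation and classification (Han et al., 2015; Hafez-Kolahi et al., 2020). Part (a) requires only finite mutual information and applies when the entropy is infinite.

### 3.2 Encoder learned from the training set

For vectors $\mathbf I\in[0,\infty]^D$ and $\mathbf J\in[0,\infty]^{D+1}$, define

$$
\mathcal C(\epsilon)=\min\Big\{J_{D+1},\ \min_{l\le D}\big(J_l+Ke^{I_l/\epsilon}\big)\Big\},
$$

$$
\psi(\epsilon)=\min\Big\{1,\sqrt{\frac{\mathcal C(\epsilon)}{n\epsilon}}\Big\},\qquad 
\Psi(r;\mathbf I,\mathbf J)=\int_0^r\psi(\epsilon)\,d\epsilon .
$$

The function $\Psi$ is nondecreasing in each argument.

**Theorem 2 (Main Theorem).** *For every distribution, network, algorithm and choice of priors,*

$$
\mathbb E\Delta\le 8\,\Psi(\bar L;\bar{\mathbf I},\bar{\mathbf J}). \tag{2}
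$$

*For every $\delta\in(0,1)$, with probability at least $1-\delta$ over $S$ and the algorithm,*

$$
\Delta\le12\,\Psi(L;\mathbf I,\mathbf J^+)+36\sqrt{\frac{L\beta}{n}},\qquad 
\beta=\ln\frac{4(D+1)\log_2^2(4/L)}{\delta}. \tag{3}
$$

*The last term is read as zero when $L=0$.*

**Explanation of Theorem 2.** Outside an event of probability $\epsilon$, layer $l$ behaves like a quantizer with $e^{I_l/\epsilon}$ values per class. A decoder for that quantizer costs $Ke^{I_l/\epsilon}$ nats, and the encoder costs $J_l$. The function $\mathcal C(\epsilon)$ is the cheapest total cost at accuracy $\epsilon$. The minimum over layers is inside the integral, so early layers can handle coarse accuracies while later layers handle fine ones.

Keeping only one hidden layer and the output gives a closed form.

**Corollary 1.** *If $n>K$, then for every $l\le D$,*

$$
\mathbb E\Delta\le24\sqrt{\frac{\bar J_l+eK}{n}}+48\min\Bigg\{\frac{\bar I_l}{\ln(n/K)},\ \sqrt{\frac{\bar I_l\,(\bar J_{D+1}+2K)}{n\ln(2+\bar J_{D+1}/K)}}\Bigg\}.
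$$

*The second entry of the minimum is omitted if $\bar J_{D+1}=\infty$.*

The second entry contains the *product* of the two informations. A bottleneck at layer $l$ therefore discounts the information that later layers take from the data.

For example, let $K=2$, $D=1$, $\bar J_1=0$, $\bar I_1=n^{-1/4}$ and $\bar J_2=\sqrt n$. Corollary 1 gives $O(n^{-3/8}/\sqrt{\ln n})$. Any bound that uses only $(\bar I_1,\bar J_1)$ is $\Omega(n^{-1/4}/\ln n)$, by the example in Appendix A.2 with $\alpha=\bar I_1/(2\ln n)$. Any bound that uses only $\bar J_2$ is $\Omega(n^{-1/4})$, by Theorem 3 below with $r=1$ and $I_1^*=\infty$.

### 3.3 A matching lower bound

**Theorem 3.** *Let $n,D\ge1$, $K\ge2$ and $r\in(0,1]$. Fix budgets, possibly infinite, with*

$$
I_1^*\ge\dots\ge I_D^*\ge r\ln(e/r),\qquad 0\le J_1^*\le\dots\le J_{D+1}^*.
$$

*Let $\Delta^*$ be the supremum of $\mathbb E\Delta$ over all distributions, networks, losses and algorithms satisfying $\bar L\le r$, $\bar I_l\le I_l^*$ and $I(\theta_l;S)\le J_l^*$ for all $l$. Then*

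$$
\tfrac1{3072}\,\Psi(r;\mathbf I^*,\mathbf J^*)\le\Delta^*\le8\,\Psi(r;\mathbf I^*,\mathbf J^*).
$$

*The lower bound holds with a finite input space, deterministic layers and the 0–1 loss. The theorem also holds with CMI in place of $I(\theta_l;S)$.*

**Explanation of Theorem 3.** In this range, no bound based on these budgets improves (2) by more than an absolute factor. The restriction on $I_D^*$ has a natural source. If a deterministic classifier errs with probability $r\le1/2$ in every class, its error indicator is a function of $(Z_l,Y)$. This already forces $I_l\ge\frac12r\ln(e/r)$.

The theorem also settles the single-layer question. Take $D=1$, $r=1$, $J_2^*=\infty$ and $n>K$. Then $\psi\ge\min\{1,\sqrt{(J_1^*+K)/n}\}$ on $(0,1]$, and $\psi(\epsilon)=1$ for $\epsilon\le\min\{1,I_1^*/\ln(n/K)\}$. Together with Corollary 1, this shows that the worst gap under $I(X;Z\mid Y)\le I$ and $I(\phi;S)\le J$, for $I\ge1$, is

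$$
\Theta\Big(\min\Big\{1,\ \frac{I}{\ln(n/K)}+\sqrt{\frac{J+K}{n}}\Big\}\Big).
$$

## 4 Extensions

### 4.1 Bounds that use the distribution of the representation

Through $G_3$, Theorem A uses the full law of $Z_l$ and the trained decoder. It is therefore not pointwise comparable with Theorem 2. The next result improves it using that same extra information.

**Proposition 1.** *Suppose that $Z_l$ and $\phi_l$ take finitely many values, and let $\imath=\ln(P_{\phi_l\mid S}(\phi_l)/P_{\phi_l}(\phi_l))$. For a pair $k=(z,y)$, let $p_k$ be its probability under the trained encoder, and let $g_k=g_l(z,y)$. With probability at least $1-\delta$, every set $T$ of pairs satisfies*

$$
\Delta\le\sum_{k\in T}g_k\sqrt{\frac{2p_k\ln(1/p_k)}{n}}
+2\Big(\sum_{k\in T}g_k^2p_k\Big)^{1/2}\sqrt{\frac{\imath^++\ln(e/\delta)}{n}}
+\sum_{k\notin T}g_kp_k. \tag{4}
$$

To compare (4) with (1), take $T$ to be the typical set of Kawaguchi et al. (2023). On this set $\ln(1/p(z\mid y))\le A_y$, where $\mathbb EA_Y=A$. The last sum in (4) is at most $G_1/\sqrt n$, and

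$$
G_3=\max_y\sum_{z:(z,y)\in T}g_l(z,y)\sqrt{2Kp(z\mid y)}.
$$

By Cauchy–Schwarz over $y$, the first sum in (4) is at most $G_3\sqrt{(A+\ln K)/n}$. Also $\sum_Tg_k^2p_k\le\min\{1,G_3^2/(2K)\}$. Their proof works on the event $\ln(1/P_{\phi_l}(\phi_l))\le B$, where $\imath^+\le B$. On that event, (4) at confidence level $\delta/(2|\mathcal D|)$ gives

$$
\Delta\le G_3\sqrt{\frac{A+\ln K}{n}}+\min\{2,G_3\}\sqrt{\frac{\imath^++\ln(2e|\mathcal D|/\delta)}{n}}+\frac{G_1}{\sqrt n}\le2Q_l .
$$

Thus the coefficient of the encoder term drops from $G_3$ to at most $2$, and the information density replaces the entropy-based term $B$.

### 4.2 Bounds from the training regularizer

In practice one minimizes a variational estimate of $I_l$ on the training set. That estimate also controls the gap.

**Proposition 2.** *Fix $l\le D$ and $M>1$. Let $q_1,\dots,q_K$ be any distributions determined by $\theta_l$, and put $\hat I=\frac1n\sum_i\mathrm{KL}(\phi_l(\cdot\mid X_i)\|q_{Y_i})$. With probability at least $1-\delta$,*

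$$
\Delta\le\frac{\hat I}{\ln M}+8\sqrt{\frac{J_l^++KM+\ln(4/\delta)}{n}}.
$$

With a prior $\pi_l$ specified in advance, the right side involves no population quantity.

## 5 Proof Sketch

We outline the two main arguments here. Appendix A proves all the results.

### 5.1 Proof Sketch of Theorem 2

**Step 1.** Truncate $\phi_l(\cdot\mid x)$ at $Mq_{l,y}$. This removes mass at most $I_l/\ln M$ on average.

**Step 2.** Simulate the truncated encoder by rejection sampling, with $\lfloor M\rfloor$ shared proposals per class. Given the proposals, every decoder is a convex combination of at most $2^{KM}$ fixed functions.

**Step 3.** Pass an input through the network, testing it at accuracies $\epsilon_1>\epsilon_2>\cdots$. Each test takes place at the layer that attains $\mathcal C(\epsilon_k)$. Split the loss according to the first test that accepts.

**Step 4.** Piece $k$ has mean at most $\epsilon_{k-1}$, since the previous test rejected. It has complexity $\mathcal C(\epsilon_k)$, since test $k$ accepted. Summing the resulting deviations gives $\Psi$.

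### 5.2 Proof Sketch of Theorem 3

**Step 1.** Select scales that carry a constant fraction of $\Psi$ and whose complexities grow geometrically.

**Step 2.** Assign a block of inputs to each selected scale. The network preserves these inputs until the first layer whose parameter budget permits overfitting the block. That layer overfits it and erases the inputs' identities.

**Step 3.** Geometric growth keeps both informations within budget at every layer, while the gaps of the blocks add.

## 6 Related Works

Early analyses of the bottleneck depend on alphabet sizes (Shamir et al., 2010; Vera et al., 2018). Hafez-Kolahi et al. (2020) proved upper and lower sample complexity bounds exponential in $H(X)/\epsilon$. These anticipate our term $e^{I_l/\epsilon}$ for a fixed deterministic encoder. The pairing of representation information with encoder information is due to Kawaguchi et al. (2023).

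Later work largely changed the complexity measure. Dong et al. (2024) use entropies of the loss values. Sefidgaran et al. (2023, 2025) use the description length of the training and test representations under a prior invariant to label-preserving permutations. Their bounds need no parameter term, so ours do not imply them. Conversely, consider a fixed deterministic finite-valued encoder with $I_l>0$. Its description length is at least the logarithm of an orbit size, which is $(2+o(1))nI_l$ in expectation. Their lossless bounds then stay bounded away from zero, whereas Theorem 1 tends to zero. Yang et al. (2026) bound the encoder term by a parameter code length. Such an upper bound on $I(\theta_l;S)$ can be inserted into (2).

Bounds based only on $I(\theta_{D+1};S)$ or CMI (Xu and Raginsky, 2017; Steinke and Zakynthinou, 2020) correspond, up to constants, to keeping only the first entry of $\mathcal C$. Asadi et al. (2018) introduced chaining of mutual information. The closest multilayer result is that of Asadi and Abbe (2020), whose bound is a weighted sum of the terms $\sqrt{I(\theta_l;S)/n}$. Their weights come from norm constraints and Lipschitz assumptions. Our scales come from $I(X;Z_l\mid Y)$.

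Several of our tools are known. Lemma 1 is the exchangeable-prior argument of Audibert (2004) and Grünwald et al. (2021), in the information-density form of Hellström and Durisi (2020). Lemma 2 is a classical form of the substate theorem (Jain et al., 2002). Approximate sampling with $e^{O(\mathrm{KL}/\epsilon)}$ proposals is studied by Block and Polyanskiy (2023) and Flamich and Wells (2024). Theorem 1(a) is a soft-covering estimate (see Cuff, 2013), proved through an inequality of the type of von Bahr and Esseen (1965). To our knowledge, the decomposition across layers and the characterization in Theorems 2 and 3 are new.

## 7 Conclusion

We determined, up to absolute constants, the worst-case expected gap permitted by the information budgets of a network. A bottleneck limits the overfitting of later layers to about $I_l/\ln n$, and below that level it discounts the information they take from the data. The upper bounds hold for all budgets. The exact rate when $I_D^*<r\ln(e/r)$ remains open, as does the extension to unbounded losses.

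## A Proofs

We use the following standard facts.

- **Bounded differences** (McDiarmid, 1989). If changing one example changes $U(S)$ by at most $1/n$, then $\mathbb Ee^{\lambda(U-\mathbb EU)}\le e^{\lambda^2/(8n)}$.
- **Donsker–Varadhan.** $\mathbb E_\mu G\le\mathrm{KL}(\mu\|\nu)+\ln\mathbb E_\nu e^G$.
- **Binomial lower tail.** If $n\hat p\sim\mathrm{Bin}(n,p)$, then $\Pr(p-\hat p>x)\le e^{-nx^2/(2p)}$ for $x\ge0$.
- **Negative association** (Joag-Dev and Proschan, 1983). For multinomial counts $N_k$ and nonnegative nonincreasing functions $f_k$, we have $\mathbb E\prod_kf_k(N_k)\le\prod_k\mathbb Ef_k(N_k)$.

### A.1 Key lemmas

Define the linear functional $\Lambda_t(f)=nt(P-P_n)f-nt^2Pf$. Say that a random $[0,1]$-valued function $f$ *has cost* $u$, for a random variable $u$, if

$$
\mathbb E\exp\{ns(P-P_n)f-2ns^2Pf-u\}\le1\quad\text{for all }s>0. \tag{5}
$$

**Lemma 1.** *If $f$ takes values in $[0,1]$ and is determined by $\theta_l$, then $\mathbb Ee^{\Lambda_t(f)-J_l}\le1$ for all $t>0$. In particular, $f$ has cost $J_l$.*

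*Proof.* We may assume that the density $d$ defining $J_l$ exists. Let $f_i$ and $f_i'$ be the values of $f$ at the $i$-th examples of $S$ and $S'$. Choose $\lambda>0$ with $\lambda+\lambda^2/2=t$, and put

$$
G=\sum_i\Big[\lambda(f_i'-f_i)-\frac{\lambda^2}2(f_i'+f_i)\Big].
$$

Then $\mathbb Ee^{G-\ln d}\le\mathbb E_{S,S'}\int e^G\,d\pi_l$. The law on the right is invariant under each exchange, so we may multiply the differences $f_i'-f_i$ by independent uniform signs. Since $\cosh x\le e^{x^2/2}$ and $(f_i'-f_i)^2\le f_i'+f_i$, the right side is at most $1$.

Now apply Jensen's inequality over $S'$, and note that

$$
\mathbb E_{S'}G=nt(P-P_n)f-n\lambda^2Pf\ge\Lambda_t(f).\qquad\square
$$

For measures $\mu$ and $\nu$, let $\mu\wedge\nu$ be the measure whose density is the minimum of their densities.

**Lemma 2.** *For probability measures $\mu,q$ and $M>1$, the total mass of $\mu\wedge Mq$ is at least $1-\mathrm{KL}(\mu\|q)/\ln M$.*

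*Proof.* Assume that the divergence is finite, and put $w=d\mu/dq$. The missing mass is $\int(w-M)^+dq$. Integrate the inequality

$$
w\ln w-w+1=\int_1^w\ln t\,dt\ge(w-M)^+\ln M
$$

with respect to $q$. $\square$

**Lemma 3.** *Let $M\ge1$, probability measures $q_y$, and a sub-probability kernel $\kappa$ be determined by $\theta_l$. Suppose that $\kappa(\cdot\mid x,y)\le Mq_y$ for all $(x,y)$. Let $g(z,y)\in[0,1]$ depend arbitrarily on $S$ and all the parameters. Then $f(x,y)=\int g(z,y)\,\kappa(dz\mid x,y)$ has cost $J_l+KM$.*

*Proof.* The event $M=\infty$ contributes nothing to (5), so we work on its complement. Let $N=\lfloor M\rfloor$. Let $v(x,y,\cdot)\le M$ be the density of $\kappa(\cdot\mid x,y)$ with respect to $q_y$, and let $m=m(x,y)\le1$ be its total mass.

Given $\theta_l$, draw independent variables $W_{y,i}\sim q_y$ and $U_{y,i}\sim\mathrm{Unif}[0,1]$ for $y\in[K]$ and $i\in[N]$. Call this collection $\omega$. Let $T=T(x,y)$ be the first $i$ with $U_{y,i}<v(x,y,W_{y,i})/M$. Define

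$$
c(x,y)=\frac1M\sum_{i=0}^{N-1}\Big(1-\frac mM\Big)^i
\ge1-\Big(1-\frac1M\Big)^N\ge1-\Big(\frac N{N+1}\Big)^N\ge\frac12 .
$$

For $b\in[0,1]^{K\times N}$, set $f_{b,\omega}(x,y)=b_{y,T}/(2c(x,y))$ if $T$ exists, and $0$ otherwise. This function takes values in $[0,1]$ and is linear in $b$. For $b^*_{y,i}=g(W_{y,i},y)$,

$$
\mathbb E_\omega f_{b^*,\omega}(x,y)=\frac1{2c}\sum_{i=1}^N\Big(1-\frac mM\Big)^{i-1}\frac1M\int gv\,dq_y=\frac{f(x,y)}2 .
$$

A linear function of $b$ is maximized at a vertex of the cube. Hence, by Jensen's inequality,

$$
e^{\Lambda_{2s}(f/2)}\le\mathbb E_\omega\max_{b\in\{0,1\}^{K\times N}}e^{\Lambda_{2s}(f_{b,\omega})}
\le e^{KM}\,\mathbb E_{\omega,b}\,e^{\Lambda_{2s}(f_{b,\omega})},
$$

where $b$ is now a uniformly random vertex. The right side does not involve $g$.

Realize $(\omega,b)$ as a measurable function of $\theta_l$ and an independent seed. For each fixed seed, Lemma 1 applies to $f_{b,\omega}$. Averaging over the seed gives $\mathbb Ee^{\Lambda_{2s}(f/2)-J_l-KM}\le1$, which is (5). $\square$

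**Lemma 4.** *Let $f$ have cost $u$, and let $v>0$ be a constant.*

*(i) If $\mathbb E\,Pf\le v$, then $\mathbb E(P-P_n)f\le\sqrt{8v\,\mathbb Eu/n}$.*

*(ii) With probability at least $1-\delta$, the inequality $Pf\le v$ implies*

$$
(P-P_n)f\le4\sqrt{v(u^++\ln(2/\delta))/n}.
$$

*Proof.* Put $W=(P-P_n)f$. Jensen's inequality in (5) gives $\mathbb EW\le2sv+\mathbb Eu/(ns)$. Optimizing over $s$ proves (i).

For (ii), define the sub-probability measure $d\mu=\mathbf 1\{Pf\le v\}e^{-u^+}d\Pr$. By (5), $\int e^{nsW}d\mu\le e^{2ns^2v}$. Therefore $\mu(W>x)\le e^{-nx^2/(8v)}$ for $x\ge0$. Integrating this tail gives $\int_{W>0}e^{nW^2/(16v)}d\mu\le2$. Markov's inequality under $\Pr$ now proves (ii). $\square$

**Lemma 5.** *If $\xi_1,\dots,\xi_n\ge-1$ are independent and have mean zero, then*

$$
\mathbb E\,\eta\Big(\big(\textstyle\sum_i\xi_i\big)^+\Big)\le\sum_i\mathbb E\,\eta(\xi_i).
$$

*Proof.* Let $\chi(s)=\eta(s^+)$, so that $\chi'(s)=\ln(1+s^+)$. For $t\ge0$, we have $0\le\chi'(s+t)-\chi'(s)\le\ln(1+t)$. Integration gives

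$$
\chi(s+\xi)\le\chi(s)+\chi'(s)\xi+\eta(|\xi|).
$$

For $\xi\in[-1,0]$, we have $\eta(|\xi|)\le\eta(\xi)$, because $\ln(1+t)\le-\ln(1-t)$. Take $s=\sum_{j<i}\xi_j$ and $\xi=\xi_i$. The linear term has mean zero, and the claim follows by induction. $\square$

### A.2 Proof of Theorem 1

**(a)** Fix the encoder and assume that $I_l<\infty$. Let $U$ be the supremum of the gap over all measurable $g(z,y)\in[0,1]$ in place of $g_l$. Write $q_y=q_{l,y}$ and $w(x,y,\cdot)=d\phi_l(\cdot\mid x)/dq_y$. This density exists for $P$-almost every $(x,y)$.

Let $p_y$ and $\hat p_y$ be the population and training frequencies of class $y$, and put

$$
\Sigma_y(z)=\sum_i\mathbf 1\{Y_i=y\}\big(w(X_i,y,z)-1\big).
$$

Almost surely, the gap of every $g$ equals

$$
\sum_y(p_y-\hat p_y)\int g(\cdot,y)\,dq_y-\frac1n\sum_y\int g(\cdot,y)\,\Sigma_y\,dq_y .
$$

Since $\int\Sigma_y\,dq_y=0$, it follows that

$$
U\le\frac12\sum_y|p_y-\hat p_y|+\frac1n\sum_y\int\Sigma_y^+\,dq_y .
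$$

The first term has expectation at most $\frac12\sum_y\sqrt{p_y/n}\le\frac12\sqrt{K/n}$.

For $q_y$-almost every $z$, the summands of $\Sigma_y(z)$ satisfy the hypotheses of Lemma 5. Also $\eta(w-1)=w\ln w-w+1$. Jensen's inequality and Lemma 5 give

$$
\eta\Big(\frac1K\sum_y\mathbb E\!\int\Sigma_y^+dq_y\Big)\le\frac1K\sum_y\int\mathbb E\,\eta(\Sigma_y^+)\,dq_y\le\frac{nI_l}K .
$$

Thus $\mathbb EU\le\rho(I_l)$. Changing one example changes $U$ by at most $1/n$, which gives the tail bound.

**(b)** Assume that $\bar I_l<\infty$. Under the product of the laws of $\phi_l$ and $S$, part (a) and bounded differences give $\mathbb Ee^{\lambda(U-\rho(I_l))}\le e^{\lambda^2/(8n)}$ for $\lambda>0$. Apply Donsker–Varadhan, optimize over $\lambda$, and use the concavity of $\rho$.

**(c)** Let $Y$ be uniform on $[K]$ and let $X=(Y,V)$, with $V$ independent of $Y$. Let $V=0$ with probability $1-\alpha$, and let $V$ be uniform on $[n]$ otherwise. Use the identity encoder, so that $I_l=H(V)\le\alpha\ln(en/\alpha)$.

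On input $(y,v)$, the decoder predicts $y$ if $v=0$ or if $(y,v)$ is a training input. Otherwise it predicts a wrong label. Let $N$ count the distinct training inputs with $v\ne0$. Under the 0–1 loss, the training error is zero and

$$
\Delta=\alpha\big(1-N/(Kn)\big).
$$

Since $N\le n$ and $\mathbb EN\le\alpha n$, we have $\Delta\ge\alpha/2$ and $\mathbb E\Delta\ge\alpha(1-\alpha)$. The choice $\alpha=I/(\ln n+2\ln\ln n)$ gives $I_l\le I$ for large $n$. $\square$

### A.3 Proof of Theorem 2

**Decomposition of the loss.** Fix deterministic layers $l_1\le l_2\le\cdots$ in $[D+1]$. If $l_k\le D$, let $M_k\ge1$ be a constant or a function of $I_{l_k}$, and define the acceptance probability

$$
a_k(x,y,\cdot)=\frac{d\big(\phi_{l_k}(\cdot\mid x)\wedge M_kq_{l_k,y}\big)}{d\phi_{l_k}(\cdot\mid x)}\in[0,1].
$$

Set $a_k=0$ if $M_k=\infty$. If $l_k=D+1$, set $a_k=1$ and $M_k=0$. Evaluating each $a_i$ at $(x,y,Z_{l_i})$, define

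$$
F_k(x,y)=\mathbb E\Big[\ell(Z_{D+1},y)\,a_k\prod_{i<k}(1-a_i)\,\Big|\,X=x\Big],
$$

$$
R_k(x,y)=\mathbb E\Big[\ell(Z_{D+1},y)\prod_{i\le k}(1-a_i)\,\Big|\,X=x\Big].
$$

These functions are nonnegative, with $R_0=F$ and $R_{k-1}=F_k+R_k$. Writing $\Delta_k=(P-P_n)F_k$, we obtain

$$
\Delta\le\sum_{i\le k}\Delta_i+PR_k,\qquad \Delta_k\le PF_k\le PR_{k-1}. \tag{6}
$$

If $l_k\le D$ and $1<M_k<\infty$, then keeping only the factor $1-a_k$ and applying Lemma 2 gives

$$
PR_k\le I_{l_k}/\ln M_k. \tag{7}
$$

If $l_k=D+1$, or if $I_{l_k}=0$ and $M_k=1$, then $PR_k=0$.

**Cost of each piece.** We claim that $F_k$ has cost $J_{l_k}+KM_k$. For $l_k=D+1$, this is Lemma 1. Otherwise, the ordering $l_1\le\dots\le l_k$ and the Markov property give $F_k=\int g_{l_k}\,d\kappa$, where

$$
\kappa(E\mid x,y)=\mathbb E\Big[\mathbf 1\{Z_{l_k}\in E\}\,a_k\prod_{i<k}(1-a_i)\,\Big|\,X=x\Big]\le M_k\,q_{l_k,y}(E).
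$$

The kernel $\kappa$ is determined by $\theta_{l_k}$, so Lemma 3 proves the claim.

**Choice of layers.** We will use either $(\bar{\mathbf I},\bar{\mathbf J})$ or $(\mathbf I,\mathbf J^+)$. If $\mathcal C$ is infinite at one point, it is infinite everywhere. In that case the desired bound follows from $\Delta\le L$. The same inequality handles zero risk.

Otherwise, let $l(\epsilon)$ be the largest layer attaining the minimum in $\mathcal C(\epsilon)$. For $a\ge b\ge0$, both $e^{at}-e^{bt}$ and $e^{at}$ are nondecreasing in $t\ge0$. Since representation information is nonincreasing in the layer, $l(\epsilon)$ is therefore nondecreasing as $\epsilon$ decreases.

Finally, $\psi$ is nonincreasing. For $\epsilon_k=\epsilon_02^{-k}$, this gives

$$
\int_0^{\epsilon_0}\psi\ \le\ \sum_{k\ge1}\epsilon_k\psi(\epsilon_k)\ \le\ 2\int_0^{\epsilon_1}\psi. \tag{8}
$$

**Proof of (2).** Use $(\bar{\mathbf I},\bar{\mathbf J})$. Take $\epsilon_0=\bar L$ and $l_k=l(\epsilon_k)$, with $M_k=e^{\bar I_{l_k}/\epsilon_k}$ when $l_k\le D$.

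By (7) and the sentence following it, $\mathbb E\,PR_k\le\epsilon_k$. Hence $\mathbb E\,PF_k\le2\epsilon_k$ for all $k\ge1$. Lemma 4(i) and (6) give

$$
\mathbb E\Delta_k\le\min\Big\{2\epsilon_k,\ 4\sqrt{\epsilon_k\mathcal C(\epsilon_k)/n}\Big\}\le4\epsilon_k\psi(\epsilon_k).
$$

Let $k\to\infty$ in (6) and apply (8).

**Proof of (3).** The optimal layers are now random, so we first control all possible choices. For each $j\ge0$, $k\ge1$ and sequence $l_1\le\dots\le l_k$, construct $F_k$ with $\epsilon_i=2^{-j-i}$ and with $M_i=e^{I_{l_i}/\epsilon_i}$ when $l_i\le D$. Apply Lemma 4(ii) with $v=2\epsilon_k$ and failure probability

$$
\delta_{j,k}=\frac{\delta}{(j+1)(j+2)(2D+2)^k}.
$$

There are at most $(D+1)^k$ sequences of length $k$. All these conclusions therefore hold simultaneously with probability at least $1-\delta$.

On this event, choose $j$ with $2^{-j-1}<L\le2^{-j}$. Choose $l_k=l(\epsilon_k)$ using $(\mathbf I,\mathbf J^+)$. Then $PR_k\le\epsilon_k$ and $PF_k\le2\epsilon_k$. Since $j+2\le\log_2(4/L)$, we also have $\ln(2/\delta_{j,k})\le k\beta$. Consequently,

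$$
\Delta_k\le\min\Big\{2\epsilon_k,\ 4\sqrt{\frac{2\epsilon_k(\mathcal C(\epsilon_k)+k\beta)}n}\Big\}
\le4\sqrt2\,\epsilon_k\psi(\epsilon_k)+8\sqrt{\frac{L\beta}n}\sqrt{k2^{-k}} .
$$

Sum over $k$, using (6), (8), $\epsilon_1<L$ and $\sum_{k\ge1}\sqrt{k2^{-k}}<4.5$. This proves (3). $\square$

### A.4 Proof of Corollary 1

Write $I=\bar I_l$ and $J=\bar J_l$, and assume that both are finite. By (2), it suffices to bound $\Psi=\Psi(1;\bar{\mathbf I},\bar{\mathbf J})$.

First let $\nu=n/K$. Use $\psi\le1$ for $\epsilon\le4I/\ln\nu$. For larger $\epsilon$, we have $\mathcal C(\epsilon)\le J+eK+K\nu^{1/4}\mathbf 1\{\epsilon\le I\}$. Thus

$$
\Psi\le\frac{4I}{\ln\nu}+2\sqrt{\frac{J+eK}n}+2\sqrt{I\nu^{-3/4}} .
$$

The last term is at most $I\nu^{-1/4}+\nu^{-1/2}\le2I/\ln\nu+\sqrt{K/n}$. This gives the first entry of the minimum.

Next let $\nu=2+\bar J_{D+1}/K$. Use the output layer for $\epsilon\le2I/\ln\nu$, and layer $l$ otherwise. Then

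$$
\mathcal C(\epsilon)\le J+eK+K\sqrt\nu\,\mathbf 1\{\epsilon\le I\}+K\nu\,\mathbf 1\{\epsilon\le2I/\ln\nu\}.
$$

Since $\sqrt\nu\le\nu/\ln\nu$, integration gives

$$
\Psi\le2\sqrt{\frac{J+eK}n}+5\sqrt{\frac{IK\nu}{n\ln\nu}} .
$$

This gives the second entry. $\square$

### A.5 Proof of Theorem 3

The upper bound follows from (2) and the monotonicity of $\Psi$. Since CMI is at most mutual information, it suffices to prove the lower bound for mutual information.

Define $\mathcal C$, $\psi$ and $\Psi=\Psi(r;\mathbf I^*,\mathbf J^*)$ using the budgets. If $J^*_{D+1}=0$, then $\Psi=0$, and $X=Y$ with identity layers suffices. Assume from now on that $J^*_{D+1}>0$.

**Selecting scales.** For $j\ge1$, put

$$
\epsilon_j=r2^{-j},\qquad u_j=\min\{\mathcal C(\epsilon_j),n\epsilon_j\}>0,\qquad \gamma_j=\epsilon_j\psi(\epsilon_j)=\sqrt{\epsilon_ju_j/n}.
$$

By (8), there is a finite $k$ with $\sum_{j\le k}\gamma_j\ge\Psi/2$. Call $j\in[k]$ a *peak* if $\gamma_i\le2^{|i-j|/4}\gamma_j$ for all $i\in[k]$.

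We use a standard envelope argument. For each $i$, any $j\in[k]$ maximizing $2^{-|i-j|/4}\gamma_j$ is a peak, by the triangle inequality. It also satisfies $\gamma_i\le2^{-|i-j|/4}\gamma_j$. Since $\sum_{d\in\mathbb Z}2^{-|d|/4}<12$,

$$
\sum_{j\text{ peak}}\gamma_j\ge\Psi/24. \tag{9}
$$

For peaks $i<j$, the identity $u_j/u_i=2^{j-i}(\gamma_j/\gamma_i)^2$ gives

$$
2^{(j-i)/2}\le u_j/u_i\le2^{3(j-i)/2}. \tag{10}
$$

Below, $j$ ranges over peaks.

**The distribution.** Let $m_j=\epsilon_j/16$ and $N_j=\lceil u_j/K\rceil$. Take $Y$ uniform on $[K]$ and $X=(Y,V)$, with $V$ independent of $Y$. For $t\in[N_j]$ and $b\in\{\pm1\}$, let $V=(j,t,b)$ with probability $m_j/(2N_j)$. Put the remaining mass on $V=0$.

Call $c=(y,j,t)$ a *cell* of block $j$. Its expected number of training points is $\mu_j=nm_j/(KN_j)$. Let $\Sigma_c$ be the sum of the signs $b$ of these points.

**The algorithm.** Put $d_j=\min\{KN_j,n\epsilon_j\}\ge u_j$ and $\tau_j=\sqrt{u_j/(8d_j)}<1$. Given $S$, draw independent signs $\sigma_c$ with

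$$
\mathbb E[\sigma_c\mid S]=\tau_j\operatorname{sign}(\Sigma_c),\qquad\operatorname{sign}(0)=0.
$$

Let $l_j$ be the first layer with $J^*_{l_j}\ge u_j/2$. It exists because $u_j\le J^*_{D+1}$.

Layer $l_j$ sends $(y,(j,t,b))$ to $(y,0)$ if $b=\sigma_{(y,j,t)}$, and to a new symbol $(y,*)$ otherwise. Each layer leaves unchanged all inputs outside the blocks assigned to it. The output layer then also maps $(y,0)$ to $y$, and $(y,*)$ to a wrong label. The parameter $\theta_l$ consists of the signs in the blocks with $l_j\le l$.

**Risk and gap.** The 0–1 loss in cell $c$ is $(1-b\sigma_c)/2$. Hence $L=\sum_jm_j/2\le r$ and

$$
\mathbb E\Delta=\frac1{2n}\sum_c\mathbb E[\sigma_c\Sigma_c].
$$

In block $j$, we have $\mathbb E\Sigma_c^2=\mu_j$ and $\mathbb E\Sigma_c^4\le\mu_j+3\mu_j^2$. Hölder's inequality gives $\mathbb E|\Sigma_c|\ge\mu_j/\sqrt{1+3\mu_j}$. Moreover, $d_j(1+3\mu_j)\le n\epsilon_j+3nm_j\le2n\epsilon_j$. Together with (9), these give

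$$
\mathbb E\Delta\ge\sum_j\frac{\tau_jm_j}{2\sqrt{1+3\mu_j}}
\ge\sum_j\frac{m_j}2\sqrt{\frac{u_j}{16n\epsilon_j}}
=\sum_j\frac{\gamma_j}{128}\ge\frac{\Psi}{3072}.
$$

**Parameter budgets.** The information $I(\theta_l;S)$ is at most the expected divergence of $P_{\theta_l\mid S}$ from independent uniform signs. Since $\mathrm{KL}\le\chi^2$, a cell in block $j$ contributes at most

$$
\tau_j^2\Pr(\Sigma_c\ne0)\le\tau_j^2\min\{1,\mu_j\}.
$$

The whole block therefore contributes at most $\tau_j^2d_j=u_j/8$. Every block with $l_j\le l$ has $u_j\le2J_l^*$. The first inequality in (10) now gives

$$
I(\theta_l;S)\le\frac{2J_l^*}{8(1-2^{-1/2})}\le J_l^* .
$$

**Representation budgets.** Fix $l\le D$ and any values of the parameters. Given $Y$, the representation $Z_l$ is determined by the following data:

- the block of $V$, or the fact that $V=0$;
- one bit, if $V\ne0$;
- the index $t$, if the block has $l_j>l$.

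Using $-(1-m)\ln(1-m)\le m$, we obtain

$$
I_l=H(Z_l\mid Y)\le\sum_jm_j\ln\frac{2e}{m_j}+\sum_{j:\,l_j>l}m_j\ln N_j .
$$

The first sum is at most $\frac r{16}(\ln(e/r)+\ln128)\le\frac6{16}I_l^*$.

If the second sum is nonempty, let $i$ be its smallest index. Then $J_l^*<u_i/2$ and $u_i\le J_l^*+Ke^{I_l^*/\epsilon_i}$, so $u_i\le2Ke^{I_l^*/\epsilon_i}$. The second inequality in (10) gives $N_j\le3\cdot2^{3(j-i)/2}e^{I_l^*/\epsilon_i}$ for peaks $j\ge i$. The second sum is therefore at most

$$
\frac{\epsilon_i}{16}\sum_{d\ge0}2^{-d}\Big(\frac{I_l^*}{\epsilon_i}+\ln3+\frac{3d}2\ln2\Big)
=\frac{2I_l^*+\epsilon_i\ln72}{16}\le\frac5{16}I_l^* ,
$$

where we used $\epsilon_i\le r/2\le I_l^*/2$. Hence $I_l\le I_l^*$. $\square$

### A.6 Proof of Proposition 1

Pairs with $p_k=0$ contribute nonpositively to $\Delta$, so we discard them. For $k=(z,y)$, put

$$
\hat p_k=\frac1n\sum_i\mathbf 1\{Y_i=y\}\phi_l(z\mid X_i),\qquad 
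\zeta_k=(p_k-\hat p_k)\sqrt{\frac n{p_k}},\qquad t_k=\sqrt{2\ln\frac1{p_k}} .
$$

Let $R^2=\sum_k((\zeta_k-t_k)^+)^2$.

First fix a deterministic encoder, so that the counts $n\hat p_k$ are multinomial. The binomial lower tail gives $\Pr(\zeta_k-t_k>s)\le p_ke^{-s^2/2}$ for $s\ge0$. Therefore

$$
\mathbb Ee^{((\zeta_k-t_k)^+)^2/4}\le1+p_k\int_0^\infty\frac s2e^{-s^2/4}\,ds=1+p_k .
$$

Negative association yields $\mathbb Ee^{R^2/4}\le\prod_k(1+p_k)\le e$.

For a fixed stochastic encoder, $n\hat p$ is the conditional mean, given $S$, of the multinomial counts obtained by sampling the representations. Since $e^{R^2/4}$ is convex in $\hat p$, the same bound holds.

For a learned encoder, a change of measure gives $\mathbb Ee^{R^2/4-\imath}\le e$. Thus $R\le2\sqrt{\imath^++\ln(e/\delta)}$ with probability at least $1-\delta$. Finally, every $T$ satisfies

$$
\Delta\le\sum_{k\in T}g_k\sqrt{\frac{p_k}n}\,\big(t_k+(\zeta_k-t_k)^+\big)+\sum_{k\notin T}g_kp_k ,
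$$

and Cauchy–Schwarz gives (4). $\square$

### A.7 Proof of Proposition 2

Let $\kappa(\cdot\mid x,y)=\phi_l(\cdot\mid x)\wedge Mq_y$ and $f=\int g_l\,d\kappa$. Let $f_0(x,y)$ be one minus the total mass of $\kappa(\cdot\mid x,y)$. Then $f\le F\le f+f_0$, so

$$
\Delta\le(P-P_n)f+(P-P_n)f_0+P_nf_0 .
$$

Lemma 2 gives $P_nf_0\le\hat I/\ln M$. By Lemmas 3 and 1, both $f$ and $f_0$ have cost $J_l+KM$. Apply Lemma 4(ii) to each, with $v=1$ and failure probability $\delta/2$. $\square$
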